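# The Approximation Threshold of Energy-Efficient Reliable Data Dissemination in Duty-Cycled WSNs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Energy-efficient Reliable Data Dissemination (ERDD) problem asks for a multicast or broadcast of minimum expected energy in a duty-cycled wireless sensor network with lossy links and adjustable transmission power. Han, Luo, Xiang, Xiao and Huang approximated it within $O(\log\Delta\log k)$, where $\Delta$ is the maximum degree and $k$ is the number of nodes in the session. We keep their assumptions that link qualities are symmetric and that the power levels and the minimum usable link quality $\Lambda$ are constants. Let $\rho$ be the ratio of the largest power level to the smallest. For every fixed $\eta\in(0,1]$, we give a deterministic polynomial-time algorithm with ratio $\rho\big((1+\eta)\ln\min\{\Delta,k\}+106/(\eta\Lambda)\big)$. A much faster variant has ratio $O(\log\min\{\Delta,k\})$. We also prove that, unless P = NP, the ratio $(1-\eta)\rho\ln k$ cannot be achieved when the working period is part of the input and the symmetric link qualities need not come from positions in the plane. For this model, the approximation threshold is therefore $\rho\ln\min\{\Delta,k\}$, including the leading constant.

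## I. INTRODUCTION

A sink in a Wireless Sensor Network (WSN) often has to deliver a packet to many nodes with as little energy as possible. One transmission can serve several neighbors, but in a Duty-Cycled WSN (DC-WSN) it serves only those that are awake. It must also be repeated until the last of them has received the packet. A higher transmission power (tx-power) reduces the number of repetitions and makes each one more expensive.

Han et al. [1] combined these effects in the ERDD problem and obtained the ratio $O(\log\Delta\log k)$ for both multicast and broadcast. The factor $\log\Delta$ is lost by replacing the expected number of retransmissions with a simpler surrogate. The factor $\log k$ is lost by a node-weighted Steiner tree computation. The hidden constant contains $\rho=\varepsilon_{\max}/\varepsilon_{\min}$ and a function of the link quality bound $\Lambda$.

In this paper we determine which of these losses are necessary. Put $\delta=\min\{\Delta,k\}$. With symmetric link qualities, constant power levels and constant $\Lambda$, we prove the following.

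- Multicast and broadcast can be approximated within $\rho\big((1+\eta)\ln\delta+106/(\eta\Lambda)\big)$ for every fixed $\eta\in(0,1]$ (Theorem 3). Only the smaller logarithm remains, and $\Lambda$ leaves the leading term. The degree of the polynomial running time is exponential in $1/(\eta\Lambda)$.
- A simple greedy algorithm already has ratio $O(\log\delta)$ (Theorem 2).
- For both algorithms, the standard deviation of the energy is $O(\sqrt{\log\delta})$ times the optimum (Theorem 4). The bound in [1] is $O(\log\Delta\log k)$.
- Unless P = NP, the leading term $\rho\ln\delta$ cannot be reduced by any constant factor (Theorem 5). The hard instances use a long working period and symmetric qualities that are not derived from planar distances.

Section II discusses earlier work, and Section III states the model. Section IV describes the algorithms, which are analyzed in Section V. Section VI gives the lower bound, and Section VII concludes. Full proofs are in the Appendix.

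## II. RELATED WORK

**DC-WSNs with Unreliable Links:** The closest work is [1], which builds on the spider method of Klein and Ravi [2]. We know of no better published guarantee for ERDD.

**DC-WSNs with Reliable Links:** For perfect links and a single power level, Han, Liu and Luo [3] obtained an $O(\log\Delta)$ ratio by covering the destinations and then connecting the chosen senders. Chen et al. [4] obtained $4\ln k$ for a different model with adjustable power. Neither result accounts for retransmissions.

**Connected Domination:** With one time slot, one power level and perfect links, ERDD is a rooted form of Steiner Connected Dominating Set (SCDS). Guha and Khuller [5] gave a cover-then-connect algorithm for SCDS, and Wu, Xu and Chen [6] improved its ratio to $2\ln\delta+O(1)$. When every node must be dominated, the ratio $\ln\Delta+O(1)$ is known [5]. For that case, Du et al. [7] reached the leading constant $1+\eta$ by adding a bounded number of nodes in each greedy step.

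**Summary:** We take the cover-then-connect outline from [3], [5] and the use of bounded-size greedy steps from [7]. We also use the standard description of a concave cost by its tangents (see, e.g., [8]). Three ingredients are specific to this paper:

- a linearization of the retransmission cost with arbitrarily small additive error;
- a decomposition of the optimum into directed pieces whose roots are cheap to reach;
- a reduction in which the gaps $\rho$ and $\ln k$ multiply.

## III. MODEL AND PROBLEM DEFINITION

We follow [1]. The input contains a node set $\mathcal V$, a source $s$, a nonempty destination set $\mathcal R\subseteq\mathcal V\setminus\{s\}$ and a set $\mathcal I$ of slots forming the working period. Let $k=|\mathcal R|+1$. A node $u$ may send in any slot, but it receives only in its active slots $\mathcal A(u)\subseteq\mathcal I$.

The tx-power levels form a fixed set $\mathcal L$ of positive numbers, with minimum $\varepsilon_{\min}$ and maximum $\varepsilon_{\max}$. A packet sent by $u$ at level $l$ reaches an active node $v$ with rational probability $p_{uv}(l)=p_{vu}(l)$, which is non-decreasing in $l$. All receptions are independent. A link is usable if its quality is at least a constant $\Lambda\in(0,1]$. Write
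$$\kappa=1/\Lambda,\qquad N_u(l)=\{v\ne u: p_{uv}(l)\ge\Lambda\},\qquad \partial_t(u,l)=\{v\in N_u(l):t\in\mathcal A(v)\}.$$
Let $G$ be the undirected graph of links usable at level $\varepsilon_{\max}$, and let $\Delta$ be its maximum degree. We discard nodes other than $s$ that are never active. We assume that the instance is feasible and keep only the component of $s$.

**Definition 1 (VDS):** A *Viable Data-dissemination Solution* $(L,T,S)$ consists of:

1. a power assignment $L:\mathcal V\to\mathcal L$;
2. a tree $T$ rooted at $s$ and containing $\mathcal R$, in which the parent and children of each node $u$ lie in $N_u(L(u))$;
3. sets $S(u,t)\subseteq\partial_t(u,L(u))$ whose union over $t$ is the set of children of $u$.

For $Q\subseteq N_u(l)$, let $\chi_u(l,Q)$ be the number of attempts until every node of $Q$ has the packet. It is the maximum of independent geometric variables with parameters $p_{uv}(l)$, $v\in Q$, and it is $0$ if $Q=\emptyset$.

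**Definition 2 (ERDD Problem):** Find a VDS minimizing $\mathbb E[\Psi]$, where
$$\Psi=\sum_{u\in T}\sum_{t\in\mathcal I}L(u)\,\chi_u\big(L(u),S(u,t)\big)$$
and the summands are independent. The minimum is denoted by $\mathrm{OPT}$.

We write $H(\cdot)$ for the harmonic number and put $\theta=1-\Lambda$, with $0^0=1$. The first lemma shows that the number of attempts is concentrated in a window of constant width.

**Lemma 1:** Let $\chi=\chi_u(l,Q)$ with $Q\ne\emptyset$. For $i\ge1$ put
$$b_i(v)=-\ln\big(1-(1-p_{uv}(l))^i\big),\qquad b_i=\sum_{v\in Q}b_i(v),$$
so that $\mathbb P\{\chi\le i\}=e^{-b_i}$. Let $m$ be the least $i\ge 1$ with $b_i\le1$. Then $b_{i+1}(v)\le\theta b_i(v)$ and $m\le m_0:=1+\lceil\kappa\ln(\kappa\Delta)\rceil$. Moreover, for all integers $j\ge0$,
$$\mathbb P\{\chi>m+j\}\le b_{m+j}\le\theta^j,\qquad \mathbb P\{\chi\le m-1-j\}\le\theta^j .$$

## IV. APPROXIMATION ALGORITHMS

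Our algorithms set every node to $\varepsilon_{\max}$. This loses a factor $\rho$, which Section VI shows to be unavoidable in the worst case.

### A. Transmissions and Tolls

Abbreviate $\partial_t(u)=\partial_t(u,\varepsilon_{\max})$ and $c_u(Q)=\mathbb E[\chi_u(\varepsilon_{\max},Q)]$.

**Definition 3 (Transmission):** A *transmission* is a triple $e=(u,t,Q)$ with $\emptyset\ne Q\subseteq\partial_t(u)$. It has sender $u$, receivers $Q$, cost $c(e)=c_u(Q)$, and arcs $u\to v$ for $v\in Q$. The cost of a family of transmissions is the sum of their costs. A family is *feasible* if its arcs make every destination reachable from $s$.

**Lemma 2:** The function $c_u$ is monotone and subadditive, and $c_u(\{v\})\le\kappa$. For $Q\neq\emptyset$ we have $1\le c_u(Q)\le\kappa\sqrt{2|Q|}$.

**Lemma 3:** (a) A feasible family $\mathcal E$ can be converted in polynomial time into a VDS with $\mathbb E[\Psi]\le\varepsilon_{\max}\,c(\mathcal E)$.

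(b) There are a tree $T^*$ rooted at $s$ and a family $\mathcal O$ with the following properties. The tree contains $\mathcal R$, and all its leaves are destinations. Every node of $T^*$ other than $s$ is a receiver of exactly one member of $\mathcal O$, whose sender is its parent. There are no other receivers, and $c(\mathcal O)\le \mathrm{OPT}/\varepsilon_{\min}$.

We fix such a family for the analysis, and put $C^*=c(\mathcal O)$ and $n=|\mathcal O|$. Lemma 2 gives $n\le C^*$.

The *toll* of a node prepays its connection to the source. It is defined by
$$\beta(s)=0,\qquad \beta(r)=2\kappa\big(\mathrm{dist}_G(r,\mathcal R)+1\big)\quad(r\ne s),$$
where distance is measured in hops.

**Lemma 4:** For any node set $X$, one can compute in polynomial time a family of cost at most $2\kappa C^*+\sum_{r\in X}\beta(r)$ that makes every node of $X$ reachable from $s$.

### B. Covering by Pieces

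**Definition 4 (Piece):** A *piece* $P$ has a root $r(P)$, a nonempty set $Z(P)\subseteq\mathcal R$, a family $\mathcal E(P)$ that makes $Z(P)$ reachable from $r(P)$, and a weight
$$W(P)\ge\beta(r(P))+c(\mathcal E(P)).$$
A class $\mathcal P$ of pieces is *hereditary* if, for every $P\in\mathcal P$ and every nonempty $Z'\subseteq Z(P)$, it contains a piece $P'$ with $Z(P')=Z'$ and $W(P')\le W(P)$.

**Algorithm 1:** COVER-ERDD$(\mathcal P)$

1. Set $Y\leftarrow\mathcal R$, $X\leftarrow\emptyset$ and $\mathcal E\leftarrow\emptyset$.
2. While $Y\ne\emptyset$:
   - choose $P\in\mathcal P$ with $Z(P)\subseteq Y$ that minimizes $W(P)/|Z(P)|$;
   - add $\mathcal E(P)$ to $\mathcal E$, add $r(P)$ to $X$, and remove $Z(P)$ from $Y$.
3. Add to $\mathcal E$ the family given by Lemma 4 for $X$.
4. Return the VDS given by Lemma 3(a).

The simplest class is the class $\mathcal P_{\rm star}$ of single transmissions. It has one piece for each transmission $(u,t,Z)$ with $Z\subseteq\mathcal R$. That piece has root $u$, destination set $Z$ and weight $4\kappa+\tilde c_u(Z)$, where
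$$\tilde c_u(Z)=1+\sum_{0\le i<m_0}\mathbb P\{\chi_u(\varepsilon_{\max},Z)>i\}.$$
The omitted tail of the series for $c_u(Z)$ is at most $\Delta\kappa\theta^{m_0}\le1$, so $c_u\le\tilde c_u\le c_u+1$. Since $\beta(u)\le4\kappa$ and $\tilde c_u$ is monotone, these are pieces and the class is hereditary.

### C. Pieces with Several Transmissions

A star pays a whole toll for one transmission. Larger pieces spread the toll over many transmissions. To optimize over them, we must divide the destinations among several senders, and this is easy once costs are linear.

**Definition 5 (Mode):** A *mode* $a$ consists of a sender $u_a$, a slot $t_a$, a fee $f_a\ge0$, and prices $w_a(v)\ge0$ for $v\in\partial_a:=\partial_{t_a}(u_a)$. We write $w_a(Q)=\sum_{v\in Q}w_a(v)$.

**Lemma 5:** For fixed $\xi\in(0,1)$, one can compute in polynomial time a list of modes, with rational fees and prices, such that:

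(i) $c_{u_a}(Q)\le f_a+w_a(Q)$ for every listed mode $a$ and every $Q\subseteq\partial_a$;

(ii) every transmission $(u,t,Q)$ has a listed mode $a$ with $u_a=u$, $t_a=t$ and $f_a+w_a(Q)\le c_u(Q)+\xi$.

Fix $\eta\in(0,1]$ and set
$$\xi=\eta/8,\qquad D_0=\lceil e^{24\kappa/\eta}\rceil,\qquad M=D_0^2 .$$

**Definition 6 (Skeleton):** A *skeleton* is a sequence $a_1,\dots,a_j$ of $j\le2M$ listed modes, together with an index $\pi(i)<i$ for each $i\ge2$ such that $u_{a_i}\in\partial_{a_{\pi(i)}}$. Put $B_i=\{u_{a_{i'}}:\pi(i')=i\}$ and $B=\bigcup_iB_i$. For $v\in\bigcup_i\partial_{a_i}$ define
$$\omega(v)=0\ \text{ if }v\in B,\qquad \omega(v)=\min\{w_{a_i}(v):v\in\partial_{a_i}\}\ \text{ otherwise.}$$

A skeleton and a nonempty set $Z\subseteq\mathcal R\cap\bigcup_i\partial_{a_i}$ define a piece with root $u_{a_1}$ and destination set $Z$. Assign each $v\in Z\setminus B$ to an index attaining $\omega(v)$. The $i$th transmission is sent by $u_{a_i}$ in slot $t_{a_i}$ to $B_i$ and to the nodes assigned to $i$. It is omitted if it has no receivers. The weight of the piece is
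$$W=\beta(u_{a_1})+\sum_{i=1}^{j}\big(f_{a_i}+w_{a_i}(B_i)\big)+\sum_{v\in Z}\omega(v).\tag{1}$$

By induction on $i$, every sender is reachable from the root, and hence so is $Z$. Lemma 5(i) gives the weight inequality in Definition 4. Since $\omega\ge0$, the class $\mathcal P_\eta$ of these pieces is hereditary.

**Theorem 1:** For fixed $\Lambda$, COVER-ERDD$(\mathcal P_{\rm star})$ uses $O(k|\mathcal V||\mathcal I|\Delta\log(2\Delta))$ arithmetic operations. For fixed $\Lambda$ and $\eta$, COVER-ERDD$(\mathcal P_\eta)$ runs in polynomial time, of degree $O(M)$.

## V. PERFORMANCE ANALYSIS

### A. A Method for Performance Analysis

Both algorithms are analyzed by exhibiting a light cover of $\mathcal R$ by pieces.

**Lemma 6:** Suppose a hereditary class $\mathcal P$ contains pieces of total weight at most $\gamma C^*$ whose destination sets cover $\mathcal R$ and have size at most $z$. Then COVER-ERDD$(\mathcal P)$ returns a VDS with
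$$\mathbb E[\Psi]\le\rho\big(\gamma H(z)+2\kappa\big)\,\mathrm{OPT}.$$

### B. Analyzing Single Transmissions

**Theorem 2:** COVER-ERDD$(\mathcal P_{\rm star})$ has ratio $\rho\big((4\kappa+2)H(\delta)+2\kappa\big)$ for multicast and broadcast.

### C. Analyzing Larger Pieces

A *transmission tree* is a rooted tree whose vertices are transmissions, such that the sender of each non-root vertex is a receiver of its parent. Its toll is the toll of the sender of its root.

Cutting the optimum into transmission trees of size about $M$ is not enough. The root of such a tree can be about $M$ hops from every destination, so its toll can exceed its cost. We therefore first delete the part of the optimum that lies far above the destinations. Lemma 4 pays for reconnecting the rest, and its term $2\kappa C^*$ is not multiplied by the logarithm.

**Lemma 7:** There is a collection of transmission trees such that:

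1. each tree has at most $2M$ vertices, and there are at most $2n$ vertices in total;
2. every destination is a receiver in some tree;
3. the costs and tolls of all the trees sum to at most $(1+3\eta/4)C^*$.

Combining Lemmas 5–7 gives our main result.

**Theorem 3:** For every fixed $\eta\in(0,1]$, COVER-ERDD$(\mathcal P_\eta)$ returns, for multicast and broadcast, a VDS with
$$\mathbb E[\Psi]\le\rho\left((1+\eta)\ln\min\{\Delta,k\}+\frac{106}{\eta\Lambda}\right)\mathrm{OPT}.$$

A special case improves the leading constant 2 in [6].

**Corollary 1:** Let $G$ be a connected graph with maximum degree $\Delta\ge1$, and let $R$ be a set of its vertices. For fixed $\eta\in(0,1]$, the smallest connected set dominating $R$ can be approximated in polynomial time within $(1+\eta)\ln\min\{\Delta,|R|+1\}+106/\eta$.

### D. The Standard Deviation

**Theorem 4:** Every VDS satisfies $\sigma(\Psi)\le2\kappa\sqrt{\varepsilon_{\max}\mathbb E[\Psi]}$. In particular, for constant $\rho$, $\Lambda$ and $\eta$, the solutions in Theorems 2 and 3 satisfy $\sigma(\Psi)=O(\sqrt{1+\ln\delta})\,\mathrm{OPT}$.

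## VI. THE PRICE OF POWER ADJUSTABILITY

The factor $\rho$ in Theorem 3 comes from ignoring all power levels but one. No polynomial-time algorithm has a better leading term.

**Theorem 5:** Fix the power levels, $\Lambda\in(0,1]$, $\eta\in(0,1)$ and a constant $C\ge 0$. Consider ERDD with arbitrary symmetric link qualities and with the working period as part of the input. Unless P = NP, no polynomial-time algorithm has ratio $(1-\eta)\rho\ln k+C$. This holds even for broadcast in which every usable link has quality 1.

Since $\delta\le k$, the ratio $(1-\eta)\rho\ln\delta+C$ is excluded as well. The proof uses two known reductions from a 3-CNF formula $\varphi$.

**Fact 1** (PCP theorem [9], with the usual reduction to Independent Set): There are constants $0<\alpha_0<\alpha_1<1$ and a polynomial-time map from $\varphi$ to a graph with the following property. A largest independent set contains at least an $\alpha_1$ fraction of the vertices if $\varphi$ is satisfiable, and at most an $\alpha_0$ fraction otherwise.

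**Fact 2** (Moshkovitz [10]; Dinur and Steurer [11]): For every $\zeta>0$ there is a polynomial-time map from $\varphi$ to a coverable set system $(U,\mathcal F)$ with $|U|\ge|\varphi|$ and an integer $q\ge1$ with the following property. If $\varphi$ is satisfiable, then $q$ sets cover $U$. Otherwise every cover has at least $(1-\zeta)q\ln|U|$ sets.

The size bound in Fact 2 is a feature of the reduction in [10], whose universe is at least as large as the projection game from which it is built.

In our construction, relays that may use low power must form an independent set. Each of many groups of relays has to solve its own copy of the set cover instance, with time slots playing the role of sets. If $\varphi$ is satisfiable, almost every group uses few slots at low power. Otherwise, almost every group uses about $\ln k$ times as many slots at high power.

The link qualities in [1] are motivated by Euclidean distance, but the analysis there uses only their symmetry. Our upper bounds hold for any symmetric qualities, and hence for distance-based ones. We do not claim that the factor $\rho$ is necessary for nodes in the plane.

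## VII. CONCLUSION

For symmetric link qualities, constant power levels and constant $\Lambda$, we have reduced the approximation ratio of ERDD from $O(\log\Delta\log k)$ to $(1+\eta)\rho\ln\min\{\Delta,k\}+O(1)$. The leading term is optimal for general instances unless P = NP. Our results are theoretical, and only the algorithm of Theorem 2 has a practical running time. We leave open whether the factor $\rho$ can be avoided for planar distance-based qualities or for a working period of constant length.

## APPENDIX

**Proof of Lemma 1:** The function $x\mapsto-\ln(1-x)$ is convex and vanishes at $0$. Hence
$$b_{i+1}(v)\le(1-p_{uv}(l))\,b_i(v)\le\theta b_i(v).$$
Also $b_1\le\Delta\ln\kappa\le\Delta\kappa$. Thus $b_{m_0}\le e^{-\Lambda(m_0-1)}\Delta\kappa\le1$, which gives $m\le m_0$.

For the upper tail, $\mathbb P\{\chi>m+j\}=1-e^{-b_{m+j}}\le b_{m+j}\le\theta^j$.

The lower tail is zero if $m-1-j\le0$. Otherwise $1<b_{m-1}\le\theta^jb_{m-1-j}$, so $e^{-b_{m-1-j}}\le1/b_{m-1-j}\le\theta^j$. ∎

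**Proof of Lemma 2:** Let $g_v$ be the geometric variable of receiver $v$. The quantity $\max_{v\in Q}g_v$ is monotone and subadditive in $Q$, and it is at least 1 when $Q\neq\emptyset$. We have $\mathbb E[g_v]\le\kappa$ and $\mathbb E[g_v^2]\le2\kappa^2$. Therefore
$$c_u(Q)\le\Big(\sum_{v\in Q}\mathbb E[g_v^2]\Big)^{1/2}\le\kappa\sqrt{2|Q|}.\qquad∎$$

**Proof of Lemma 3:** (a) Let $T$ be a search tree from $s$ along the arcs of $\mathcal E$. Assign each tree arc to one transmission containing it. Let $S(u,t)$ consist of the heads of the arcs assigned to transmissions of $u$ in slot $t$, and set $L\equiv\varepsilon_{\max}$. By symmetry every node can reach its parent, so this is a VDS. Monotonicity and subadditivity give the energy bound.

(b) Start from an optimal VDS. Repeatedly delete leaves outside $\mathcal R$, and keep each remaining child in only one set $S(u,t)$. Neither step increases the energy. Let $\mathcal O$ consist of the triples $(u,t,S(u,t))$ with $S(u,t)\neq\emptyset$. Raising the power lowers no link quality, so
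$$\varepsilon_{\min}\,c_u(S(u,t))\le L(u)\,\mathbb E[\chi_u(L(u),S(u,t))].$$
Summing over $\mathcal O$ proves the claim. ∎

**Proof of Lemma 4:** The senders of $\mathcal O$ are the non-leaf nodes of $T^*$. They form a subtree that contains $s$, has at most $n$ nodes, and is adjacent to every destination. Each $r\in X\setminus\{s\}$ is thus within $\mathrm{dist}_G(r,\mathcal R)+1$ hops of this subtree. So $G$ has a Steiner tree for $X\cup\{s\}$ with at most
$$n+\sum_{r\in X\setminus\{s\}}\big(\mathrm{dist}_G(r,\mathcal R)+1\big)$$
edges.

The minimum spanning tree heuristic [12] finds a Steiner tree with at most twice as many edges. Orient it away from $s$, and realize each arc by a one-receiver transmission in an active slot of its head. Each such transmission costs at most $\kappa$, and $n\le C^*$. ∎

**Proof of Lemma 5:** Fix $u$ and $t$, and use the notation of Lemma 1 at level $\varepsilon_{\max}$. For nonempty $Q$,
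$$c_u(Q)=1+\sum_{i\ge1}\big(1-e^{-b_i}\big).\tag{2}$$
Let $g(y)=1-y+y\ln y$ on $[0,1]$, with $g(0)=1$. This function is convex and decreasing, and $g(1)=0$. For $b\ge0$ and $y\in[0,1]$,
$$1-e^{-b}\le g(y)+yb,\qquad\text{with equality at }y=e^{-b}.\tag{3}$$
For $y>0$ this is the inequality $x\ge1+\ln x$ at $x=e^{-b}/y$. For $y=0$ it is immediate.

Choose a positive integer $K$ with $2\kappa\theta^K\le\xi/4$. Then choose a positive integer $J$ with $2K(1+\ln J)/J\le\xi/4$. Both are constants. A *profile* is a sequence $(y_i)_{i\ge1}$ such that, for some $m\in\{1,\dots,m_0\}$,

- $y_i=0$ for $i<m-K$;
- $y_i\in\{0,1/J,\dots,1\}$ for $m-K\le i<m+K$;
- $y_i=1$ for $i\ge m+K$.

There are at most $m_0(J+1)^{2K}$ profiles. Each defines a mode by
$$f=1+\sum_{i\ge1}g(y_i),\qquad w(v)=\sum_{i\ge1}y_i\,b_i(v).$$
Property (i) follows from (2) and (3).

For (ii), take the value $m$ that Lemma 1 associates with $Q$. In the middle range put $y_i=\lfloor Je^{-b_i}\rfloor/J$. We bound the slack in (3) for each $i$.

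- If $i=m-1-j$ with $j\ge K$, the slack is $e^{-b_i}\le\theta^j$.
- If $i=m+j$ with $j\ge K$, the slack is $b_i-(1-e^{-b_i})\le b_i\le\theta^j$.
- In the middle range put $x=e^{-b_i}$. The slack is $g(y_i)-g(x)+(y_i-x)b_i$. Since $0\le x-y_i\le1/J$, convexity bounds it by $g(0)-g(1/J)=(1+\ln J)/J$.

The total slack is at most $2\kappa\theta^K+2K(1+\ln J)/J\le\xi/2$.

Finally, round the fee and each price up to a rational number, with error at most $\xi/(2\Delta+2)$ each. This takes polynomial time, because the series converge geometrically by Lemma 1. Rounding preserves (i) and adds at most $\xi/2$ in (ii). ∎

**Proof of Theorem 1:** There are fewer than $k$ iterations.

For stars, fix $u$, $t$ and the size of $Z$. Every probability $\mathbb P\{\chi_u(\varepsilon_{\max},Z)>i\}$ is minimized by taking the most reliable receivers in $Y\cap\partial_t(u)$. It therefore suffices to examine prefixes in order of quality. Updating $m_0$ products for each added receiver evaluates all prefixes in $O(\Delta m_0)$ operations. Sorting and the breadth-first searches in steps 3 and 4 fit within the stated bound.

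For $\mathcal P_\eta$, a list of $\mu$ modes yields at most $2M(2M\mu)^{2M}$ skeletons. For a fixed skeleton and a fixed size of $Z$, the weight (1) is minimized by the available nodes of $Y$ with the smallest values of $\omega$. Examining all prefixes for all skeletons finds the best piece. ∎

**Proof of Lemma 6:** We use the greedy set cover argument of [13]. When a piece $P$ is chosen, charge $W(P)/|Z(P)|$ to each node of $Z(P)$.

Let $P^*$ be a piece of the given cover, and order $Z(P^*)$ by time of removal from $Y$. Just before the $j$th last of these nodes is removed, $|Z(P^*)\cap Y|\ge j$. By heredity, a piece of ratio at most $W(P^*)/j$ is then available. So the charges on $Z(P^*)$ total at most $H(z)W(P^*)$, and the chosen pieces weigh at most $\gamma H(z)C^*$ in total.

These weights include the tolls of all nodes of $X$. By Lemma 4, the final family is feasible and costs at most $(\gamma H(z)+2\kappa)C^*$. Now apply Lemma 3(a) and $\varepsilon_{\max}C^*\le\rho\,\mathrm{OPT}$. ∎

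**Proof of Theorem 2:** For each $e=(u,t,Q)\in\mathcal O$ with $Q\cap\mathcal R\ne\emptyset$, take the star $(u,t,Q\cap\mathcal R)$. It has at most $\delta$ destinations and weight at most $4\kappa+1+c(e)\le(4\kappa+2)c(e)$. These stars cover $\mathcal R$, so Lemma 6 applies with $\gamma=4\kappa+2$ and $z=\delta$. ∎

**Proof of Lemma 7:** Arrange $\mathcal O$ as a forest. The transmissions sent by $s$ are its roots. The parent of a transmission sent by $u\neq s$ is the unique transmission having $u$ as a receiver. Each component is a transmission tree.

Call a transmission *useful* if one of its receivers is a destination. Let $h(e)$ be the least number of edges on a downward path from $e$ to a useful transmission. It is finite because all leaves of $T^*$ are destinations. We keep these values fixed throughout the proof. The sender of $e$ is within $h(e)+1$ hops of $\mathcal R$, so its toll is at most $2\kappa(h(e)+2)$.

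We will use the inequalities
$$D_0\ge H(D_0)\ge24\kappa/\eta.\tag{4}$$

*Step 1: deleting high transmissions.* Let $n_i$ count the transmissions with $h(e)=i$. Since $\sum_in_i\le n$, some $D\in\{1,\dots,D_0\}$ satisfies
$$Dn_D\le n/H(D_0).$$
Delete all transmissions with $h(e)>D$. Every useful transmission survives, and every surviving sender has toll at most $2\kappa(D+2)\le6\kappa D$.

Consider a root $e$ of the remaining forest. Either its sender is $s$ and its toll is zero, or its parent $e'$ was deleted. In the latter case $D<h(e')\le h(e)+1$, so $h(e)=D$. By (4), the tolls of all remaining roots sum to at most
$$6\kappa Dn_D\le\frac{6\kappa n}{H(D_0)}\le\frac{\eta n}4 .$$

*Step 2: splitting large trees.* While some vertex has at least $M$ proper descendants, take a lowest such vertex $e=(u,t,Q)$. Each subtree rooted at a child of $e$ has at most $M$ vertices. Select such subtrees one at a time until their total size first reaches $M$. This total is at most $2M-1$.

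Detach the selected subtrees and place them under a new root $(u,t,Q')$, where $Q'\subseteq Q$ is the set of senders of their roots. Set this new tree aside. The transmission $e$ stays in the forest, unchanged.

Each split removes at least $M$ vertices from the forest, so there are at most $n/M$ splits. When the process stops, every tree of the forest has at most $M$ vertices. Our collection consists of these trees and the trees set aside. Claim 1 follows. Claim 2 holds because every useful transmission is retained with all its receivers.

Each original transmission occurs at most once, so the original transmissions cost at most $C^*$. Each new root has toll at most $6\kappa D_0$. By Lemma 2, its cost is at most $\kappa\sqrt{4M}=2\kappa D_0$. By (4), the new roots contribute at most
$$\frac nM\,(6\kappa D_0+2\kappa D_0)=\frac{8\kappa n}{D_0}\le\frac{\eta n}{2}.$$
Adding the tolls from Step 1 and using $n\le C^*$ proves claim 3. ∎

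**Proof of Theorem 3:** Take a tree from Lemma 7, and list its transmissions $e_i=(u_i,t_i,Q_i)$ with parents before children. Choose a mode $a_i$ for $e_i$ by Lemma 5(ii). With the parent relation of the tree, these modes form a skeleton in which $B_i\subseteq Q_i$.

Put $Z=\mathcal R\cap\bigcup_iQ_i$, and discard the tree if $Z$ is empty. Each $v\in Z\setminus B$ lies in some $Q_i\setminus B_i$, and then $\omega(v)\le w_{a_i}(v)$. The weight (1) of the resulting piece is therefore at most
$$\beta(u_1)+\sum_i\big(f_{a_i}+w_{a_i}(Q_i)\big)\le\beta(u_1)+\sum_i\big(c(e_i)+\xi\big).$$

These pieces cover $\mathcal R$, and their total weight is at most $(1+3\eta/4)C^*+2n\xi\le(1+\eta)C^*$. Each has at most $\min\{2M\Delta,k\}\le2M\delta$ destinations. Since $\ln D_0\le24\kappa/\eta+\ln2$ and $\kappa/\eta\ge1$,
$$H(2M\delta)\le\ln\delta+1+3\ln2+48\kappa/\eta\le\ln\delta+52\kappa/\eta .$$
Lemma 6 now gives the ratio
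$$\rho\big((1+\eta)(\ln\delta+52\kappa/\eta)+2\kappa\big)\le\rho\big((1+\eta)\ln\delta+106\kappa/\eta\big).\qquad∎$$

**Proof of Corollary 1:** Assume $|R|\ge2$, as the other cases are trivial. Use one slot in which all nodes are active, one unit power level, $\Lambda=1$, and perfect links on the edges of $G$. Run the algorithm for every source $s$, with destinations $R\setminus\{s\}$.

The non-leaf nodes of any VDS form a connected set dominating $R$, and their number equals the energy. Conversely, suppose $s$ lies in an optimal connected set $X^*$. Take a spanning tree of $X^*$ and attach the remaining nodes of $R$ as leaves. This gives a VDS of energy at most $|X^*|$. The claim follows from Theorem 3. ∎

**Proof of Theorem 4:** For a nonempty receiver set, Lemma 1 gives $\mathbb P\{|\chi-m|>j\}\le2\theta^j$. Hence
$$\mathrm{Var}(\chi)\le\mathbb E[(\chi-m)^2]\le2\sum_{j\ge0}(2j+1)\theta^j=\frac{2(1+\theta)}{(1-\theta)^2}\le4\kappa^2 .$$
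Summing over the pairs $(u,t)$ with $S(u,t)\ne\emptyset$, independence yields
$$\mathrm{Var}(\Psi)\le4\kappa^2\sum L(u)^2\le4\kappa^2\varepsilon_{\max}\mathbb E[\Psi].$$
The second assertion follows from Theorems 2 and 3, since $\varepsilon_{\max}=\rho\varepsilon_{\min}\le\rho\,\mathrm{OPT}$. ∎

**Proof of Theorem 5:** Put $\zeta=\eta/6$.

*Parameters.* The independence number is multiplicative under the lexicographic product. Taking the $\nu$th power of the graph in Fact 1 thus replaces its two fractions by $\alpha=\alpha_1^\nu$ and $\alpha'=\alpha_0^\nu$. Let
$$\tau=1+\lceil\alpha^{-1}\ln(\rho/\zeta)\rceil\ge2 .$$
Then $\tau\alpha'\le(2+\ln(\rho/\zeta))(\alpha_0/\alpha_1)^\nu$. For a sufficiently large constant $\nu$ we therefore have
$$(1-\alpha)^\tau\le\zeta/\rho,\qquad\tau\alpha'\le\zeta.\tag{5}$$

Let $\Gamma=(X,E)$ be the resulting graph, and put $N=|X|$. Taking disjoint copies preserves both fractions, so we may assume that $\rho(1+N)\le\zeta N^2$ and $\zeta\ln N>C$.

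Next, pad $\varphi$ without changing its satisfiability and apply Fact 2. This gives $(U,\mathcal F)$ and $q$ with $|U|\ge(4N^\tau)^{1/\zeta}$. All sizes are polynomial in the original $|\varphi|$.

*The network.* The slots are $0$ and the pairs $(\bar x,F)$ with $\bar x\in X^\tau$ and $F\in\mathcal F$. The nodes are:

- the source $s$, a relay for each $x\in X$, and a node $y_e$ for each $e\in E$, all active only in slot $0$;
- a node $z_{\bar x,o}$ for each $\bar x\in X^\tau$ and $o\in U$, active in the slots $(\bar x,F)$ with $o\in F$.

The following symmetric links have quality 1:

- $s$ to every relay, at all levels;
- $z_{\bar x,o}$ to every relay occurring in $\bar x$, at all levels;
- $y_e$ to the two endpoints of $e$, at level $\varepsilon_{\max}$ only.

All other qualities equal $\Lambda/2$ and are unusable. The session is a broadcast, and
$$N\le k=1+N+|E|+N^\tau|U|\le4N^\tau|U|\le|U|^{1+\zeta}.\tag{6}$$
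Every nonempty set $S(u,t)$ costs exactly $L(u)$.

*Satisfiable case.* Let $X_0$ be an independent set with $|X_0|\ge\alpha N$. Give level $\varepsilon_{\min}$ to the relays in $X_0$, and level $\varepsilon_{\max}$ to all other nodes.

In slot $0$, the source serves all relays. Each $y_e$ is served in slot $0$ by an endpoint of $e$ outside $X_0$. These transmissions cost at most $(1+N)\varepsilon_{\max}\le\zeta N^2\varepsilon_{\min}$.

For each tuple $\bar x$, choose one of its relays, taking it from $X_0$ if possible. That relay serves all nodes $z_{\bar x,o}$ in the slots $(\bar x,F)$, where $F$ ranges over a cover of size at most $q$. Every node can reach its parent, so this is a VDS. By (5), at most a $\zeta/\rho$ fraction of the tuples avoid $X_0$. Hence
$$\mathrm{OPT}\le\zeta N^2\varepsilon_{\min}+qN^\tau\Big(\varepsilon_{\min}+\frac\zeta\rho\,\varepsilon_{\max}\Big)\le(1+2\zeta)\,qN^\tau\varepsilon_{\min}.\tag{7}$$

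*Unsatisfiable case.* Take any VDS and put $X_0=\{x\in X:L(x)<\varepsilon_{\max}\}$. The parent of $y_e$ must be an endpoint of $e$ at level $\varepsilon_{\max}$. So $X_0$ is independent, and $|X_0|\le\alpha'N$. By (5) and a union bound, at least $(1-\zeta)N^\tau$ tuples avoid $X_0$.

Fix such a tuple $\bar x$. The parent of each $z_{\bar x,o}$ is a relay in $\bar x$, and it serves $z_{\bar x,o}$ at level $\varepsilon_{\max}$ in a slot $(\bar x,F)$ with $o\in F$. The sets $F$ used in this way cover $U$. Thus at least $(1-\zeta)q\ln|U|$ slots belonging to $\bar x$ carry a transmission of cost $\varepsilon_{\max}$. Different tuples have disjoint slots, so by (6),
$$\mathrm{OPT}\ge(1-\zeta)^2qN^\tau\varepsilon_{\max}\ln|U|\ge\frac{(1-\zeta)^2}{1+\zeta}\,qN^\tau\varepsilon_{\max}\ln k.\tag{8}$$

*The gap.* The ratio of the bound in (8) to the bound in (7) is
$$\frac{(1-\zeta)^2}{(1+\zeta)(1+2\zeta)}\,\rho\ln k\ \ge\ (1-5\zeta)\rho\ln k\ >\ (1-\eta)\rho\ln k+C,$$
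because $\eta=6\zeta$ and $\zeta\rho\ln k\ge\zeta\ln N>C$. An algorithm with the stated ratio would therefore decide whether $\varphi$ is satisfiable. ∎
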